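# HOW MANY BACKGROUND SPEAKERS DOES SECURITY AGAINST WOLVES REQUIRE? A TIGHT LAW FOR THE GAUSSIAN SUPERVECTOR MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A matcher that knows the speaker population exactly can be made secure against wolves, but a real matcher is trained on finitely many background speakers. We determine how many it needs in the $d$-dimensional Gaussian supervector model with exact enrollment. The attacker knows the population and the background set, but not the victim. For every population, the matcher must keep the wolf attack probability at most $\varepsilon$ and its false rejection rate within a fixed tolerance of an oracle's. As $\varepsilon\to0$, the number of speakers that is necessary and sufficient has order $(d\log\log\frac1\varepsilon+\log\frac1\varepsilon)/\varepsilon$ if the attacker injects features. It has order $(\sqrt d+\log\frac1\varepsilon)/\varepsilon$ if the attacker cannot control the within-speaker noise. We find the order in all intermediate cases and, for injection with a stricter oracle, the exact leading constant. The lower bounds hold for all matchers.

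**Index Terms**— biometrics, speaker recognition, wolf attack, background model, sample complexity

## 1. INTRODUCTION

The false acceptance rate (FAR) describes a random impostor. The wolf attack probability (WAP) [1] describes the best input that can be prepared without knowledge of the victim. Ohki and Otsuka [2] showed how far apart the two can be: against MAP adaptation with linear scoring, a long feature vector and its negative together impersonate almost everybody. They suggested widening the universal background model (UBM) as a remedy, and left open the case of an attacker with incomplete control of the features.

Behind their work is a question that concerns every scoring rule. *Can a matcher trained on $n$ background speakers be both accurate and free of wolves?* We answer it in the Gaussian supervector model with exact enrollment (Section 3.1). The attacker knows the population and the background set, and a fraction $\sigma^2$ of the within-speaker variance is outside the attacker's control. We make three contributions.

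1. We determine the least $n$ that gives, for every population, $\mathrm{WAP}\le\varepsilon$ and a false rejection rate (FRR) within a fixed $\eta$ of an oracle's. The oracle knows the population and is held to a security level $\gamma\in[\varepsilon/L,\varepsilon]$, where $L=\log(1/\varepsilon)$. Table 1 lists the main cases.
2. For the Gaussian population underlying MAP adaptation, with unknown mean, we find a sharp threshold for $n$ in high dimension. Below it, an amplified copy of the UBM estimation error forces $\mathrm{WAP}+\mathrm{FRR}\ge1$ in the worst case over the mean, whatever the matcher.
3. We give an explicit matcher that attains the bounds in Table 1. Its security theorem holds for any fixed score, without Gaussian assumptions, against attackers whose inputs retain enough randomness.

**Table 1.** Background speakers required as $\varepsilon\to0$. The last two rows assume $\gamma=o(\varepsilon)$; their orders remain valid for $\gamma=\varepsilon$.

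| Attacker | Number of speakers |
|---|---|
| random impostor (FAR) | $O(1/\varepsilon)$ |
| no control of the noise, $\sigma=1$ | $\Theta\big((\sqrt d+L)/\varepsilon\big)$ |
| fixed $0<\sigma<1$, with $d/L\to\infty$ | $(1-\eta+o(1))\,d\log(1/\sigma)/\varepsilon$ |
| feature injection, $\sigma=0$ | $(1-\eta+o(1))\big(\tfrac d4\log L+L\big)/\varepsilon$ |

## 2. PREVIOUS WORKS

Une, Otsuka and Imai [1] introduced WAP. Ohki and Otsuka attributed wolves to the error of the UBM [3] and to the tails of adapted models [2]. Recent experiments find wolves for neural speaker and face matchers [4, 5]. Each of these attacks targets particular algorithms.

The closest positive result is that of Inuma, Otsuka and Imai [6]. They obtain any desired WAP by choosing a threshold for each input, provided its score distribution is known perfectly. They observe that the attainable WAP otherwise depends on the accuracy of estimation. Our results quantify that dependence. Standard relative approximation bounds [7], applied to Euclidean balls, show that $O(dL/\varepsilon)$ speakers suffice to estimate such thresholds. We improve $dL$ to $d\log L+L$ for injection, and to $\sqrt d+L$ for $\sigma=1$, and prove both optimal. Khazem [8] controls FAR by ranks without distributional assumptions. That work also uses unseen "hub" identities to prove a lower bound for thresholds computed from the calibration data alone. It concerns zero-effort impostors.

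Several ideas come from other fields. Schmidt et al. [9] showed in a Gaussian model that robustness to small perturbations can require extra data. An iterated logarithm like ours appears in the capacity of the negative perceptron [10], a statement about halfspaces and Gaussian points. Our lower bound uses rejection sampling as in channel simulation [11]. Our security proof is a PAC-Bayesian change of measure [12], and Lemma 3 adapts the data-splitting idea of sample amplification [13]. Normalizing a score against a cohort is standard practice [14].

## 3. VULNERABILITY OF TRAINED MATCHERS

### 3.1. Supervector Model

Consider mean-only adaptation of a mixture of $M$ Gaussians in dimension $D$. We idealize it by assuming known covariances $\Sigma_i$, known assignments of frames to components, and $T_0$ independent frames per component. Multiply the sample mean of component $i$ by $\sqrt{T_0}\,\Sigma_i^{-1/2}$ and stack the results. This gives a sufficient statistic
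$$x=\theta+g,\qquad g\sim\mathcal N(0,I_d),\qquad d=MD, \tag{1}$$
where $\theta\in\mathbb R^d$ represents the speaker. We take (1) as our model and assume that enrollment reveals $\theta$ exactly.

A *population* is a probability distribution $\pi$ on $\mathbb R^d$. The background set $S=(\theta_1,\dots,\theta_n)$ and the victim $\theta$ are drawn independently from $\pi$.

**Definition 1.** *A matcher is a Borel function $\varphi(S,\theta,x)\in[0,1]$, the probability of accepting $x$ as speaker $\theta$. For $\sigma\in[0,1]$, put*
$$\mathrm{FRR}=1-\mathbb E\,\varphi(S,\theta,\theta+g),\qquad 
\mathrm{WAP}_\sigma=\mathbb E_S\sup_{w\in\mathbb R^d}\mathbb E_{\theta,g}\,\varphi(S,\theta,w+\sigma g). \tag{2}$$

The function $\varphi$ includes all training. It therefore covers widened UBMs, score normalization, neural back-ends, and spoofing detectors learned from $S$. Randomized training is covered too, since averaging over its seed preserves FRR and cannot increase WAP.

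The case $\sigma=0$ is the ideal attacker of [2]. When $\sigma=1$, the attacker chooses a voice $w$, which then varies as a natural voice does. Because (2) is a supremum, the attacker may randomize $w$, for example by adding more noise.

### 3.2. Benchmark

Let $\mathrm{FRR}^*_\pi(\gamma)$ be the least FRR of a matcher that is designed for $\pi$ and has $\mathrm{WAP}_0\le\gamma$. Such a matcher has no use for $S$.

**Definition 2.** *Let $n^*$ be the least $n$ for which one matcher satisfies, for every population $\pi$,*
$$\mathrm{WAP}_\sigma\le\varepsilon\quad\text{and}\quad \mathrm{FRR}\le \mathrm{FRR}^*_\pi(\gamma)+\eta. \tag{3}$$

In statements about $n^*$, the tolerance $\eta\in(0,1)$ is fixed and $\varepsilon\to0$. The parameters $d\ge1$, $\sigma\in[0,1]$ and $\gamma\in[\varepsilon/L,\varepsilon]$ may depend on $\varepsilon$ arbitrarily. Logarithms are natural. With $0^{-2}=\infty$, define
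$$\Delta=\frac d2\log\min\{\sigma^{-2},\sqrt L\},\qquad \Lambda=L+\sqrt d+\Delta. \tag{4}$$
We shall prove that $n^*=\Theta(\Lambda/\varepsilon)$. For the leading constant we will use the condition
$$\sqrt d+\min\{d,L\}=o(\Lambda). \tag{5}$$
It always holds when $\sigma=0$. It also holds for fixed $\sigma<1$ when $d/L\to\infty$.

We write TV for total variation distance. For $y\ge0$, Pinsker's inequality and $y-\log(1+y)\le y^2/2$ give
$$\mathrm{TV}\big(\mathcal N(0,(1+y)I_d),\,\mathcal N(0,I_d)\big)\le y\sqrt{d/8}. \tag{6}$$

### 3.3. Wolf for the MAP Prior

MAP adaptation corresponds to the population $\pi_\mu=\mathcal N(\mu,\tau^2I)$, where $\tau^2$ is $T_0$ divided by the relevance factor [15]. The background mean $\hat\mu=\frac1n\sum_i\theta_i$ plays the role of the UBM.

**Theorem 1.** *Fix $n\ge1$, $\tau>0$ and $\sigma\in[0,1]$, and put $y=((n+1)\tau^2+\sigma^2-1)_+$.*

*(a) Over the populations $\pi_\mu$, every matcher satisfies*
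$$\sup_\mu\,(\mathrm{WAP}_\sigma+\mathrm{FRR})\ge1-y\sqrt{d/8}.$$
*If the matcher is invariant under a common translation of its arguments, the bound holds for each $\mu$.*

*(b) If $y>0$, there is a matcher with $\mathrm{WAP}_\sigma+\mathrm{FRR}\le e^{-\Omega(d)}$ as $d\to\infty$, uniformly in $\mu$.*

*Proof.* (a) Let $v=\max\{\sigma^2,1-(n+1)\tau^2\}$. The attacker presents
$$x=\hat\mu+(n+1)(\mu-\hat\mu)+\sqrt v\,g. \tag{7}$$
Write $\theta_0=\theta$, and let $\bar\theta$ be the mean of $\theta_0,\dots,\theta_n$. Then
$$x-\theta=-(n+1)(\bar\theta-\mu)+\sqrt v\,g.$$
This vector has law $\mathcal N(0,(1+y)I)$ and is independent of the residuals $(\theta_i-\bar\theta)_{i=0}^n$. In a genuine trial, $x-\theta$ has law $\mathcal N(0,I)$ and is also independent of the residuals. An invariant matcher depends only on $x-\theta$ and the residuals, so (6) proves its bound.

A general matcher also depends on $\bar\theta$. Draw $\mu\sim\mathcal N(0,R^2I)$. Given $g$ and all the vectors $\theta_i-\mu$, the law of $\bar\theta$ is a translate of $\mathcal N(0,R^2I)$. Its expected TV distance from $\mathcal N(0,R^2I)$ tends to zero as $R\to\infty$, in both kinds of trial. Hence the bound holds on average over $\mu$, up to an error that vanishes with $1/R$.

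(b) For a small constant $\delta>0$, accept when
$$\|x-\theta\|^2\le(1+\delta)d\quad\text{and}\quad\langle x-\theta,\theta-\hat\mu\rangle\ge-\delta d.$$
Gaussian and chi-square tail bounds give $\mathrm{FRR}\le e^{-\Omega(d)}$. Put $a=w-\mu$ and $b=\mu-\hat\mu$. Outside a set of backgrounds of probability $e^{-\Omega(d)}$, we have $\|b\|^2\le(1+\delta)\tau^2d/n$. Fix such an $S$.

If $\|a\|>C\sqrt d$ for a large constant $C$, the first test passes with probability at most $e^{-\Omega(d)}$. Uniformly over the other $a$, except with probability $e^{-\Omega(d)}$,
$$\|x-\theta\|^2\ge\|a\|^2+(\sigma^2+\tau^2-\delta)d,\qquad
\langle x-\theta,\theta-\hat\mu\rangle\le\|a\|\|b\|-(\tau^2-\delta)d.$$
Acceptance then requires
$$\frac{n(\tau^2-2\delta)^2}{(1+\delta)\tau^2}\le\frac{\|a\|^2}{d}\le1-\sigma^2-\tau^2+2\delta,$$
which is impossible for small $\delta$ because $y>0$. □

The threshold is therefore $n+1=(1-\sigma^2)/\tau^2$. FAR gives no warning of it: the test $\|x-\theta\|^2\le(1+\tau^2)d$ has exponentially small FAR and FRR with no background data.

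### 3.4. Wolf for General Populations

We now hide many rare voices in a Gaussian population. Among those missed by the background set, the attacker picks several that are jointly plausible speakers of one utterance. Each of them, paired with that utterance, will look like a genuine trial.

Let $\nu=\mathcal N(0,\tau^2I)$, $\rho=\tau^2/(1+\tau^2)$ and $J=-\frac d2\log(1-\rho)$. Draw $X\sim\mathcal N(0,(1+\tau^2)I)$. Given $X$, draw $\vartheta_1,\vartheta_2,\dots$ independently from $\mathcal N(\rho X,\rho I)$. This is the posterior law in (1), so each $(\vartheta_i,X)$ is distributed as a genuine trial for $\nu$. Put
$$\kappa_i=1+(i-1)\rho\quad(i\ge0),\qquad b_i=\frac d2\log\frac{\kappa_i}{\kappa_{i-1}}\quad(i\ge1).$$
Then $J=b_1\ge b_2\ge\cdots$. Let $P_i$ be the conditional law of $\vartheta_i$ given $\vartheta_1,\dots,\vartheta_{i-1}$, and let
$$\mathrm{LR}(\theta,x)=\frac{\mathcal N(x\,|\,\theta,I)}{\mathcal N(x\,|\,0,(1+\tau^2)I)}.$$

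**Lemma 1.** *(a) Given $\vartheta_1,\dots,\vartheta_i$, the law of $X$ is $\mathcal N\big((\vartheta_1+\dots+\vartheta_i)/\kappa_i,\ I/\kappa_i\big)$.*

*(b) The variables $\log\frac{dP_i}{d\nu}(\vartheta_i)$ and $\log\mathrm{LR}(\vartheta_1,X)$ have means $J-b_i$ and $J$, respectively. Both have variance at most $2J$.*

*Proof.* The prior precision of $X$ is $\kappa_0$. Observing $\vartheta_i$ multiplies its density by a factor proportional to $\exp(\langle\vartheta_i,X\rangle-\rho\|X\|^2/2)$. This proves (a).

It follows that $P_i$ is Gaussian with coordinate variance $\rho+\rho^2/\kappa_{i-1}=\tau^2(1-\rho_i)$, where $1-\rho_i=(1-\rho)\kappa_i/\kappa_{i-1}$ and $0\le\rho_i\le\rho$. Thus
$$\log\frac{dP_i}{d\nu}(\vartheta_i)=J-b_i+\tfrac12(\|G\|^2-\|G'\|^2).$$
Here $G=\vartheta_i/\tau$, and $G'$ is the standardized prediction error. These are standard normal vectors with coordinatewise correlation $\sqrt{1-\rho_i}$. The last term therefore has mean zero and variance $d\rho_i\le d\rho\le2J$. The same calculation applies to $\log\mathrm{LR}$, with $G=X/\sqrt{1+\tau^2}$, $G'=X-\vartheta_1$ and correlation $\sqrt{1-\rho}$. □

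**Theorem 2.** *There is $c=c(\eta)>0$ such that $n^*\ge c\Lambda/\varepsilon$ for all sufficiently small $\varepsilon$. Under (5), $n^*\ge(1-\eta-o(1))\Lambda/\varepsilon$.*

*Proof.* Fix $0<\delta<(1-\eta)/2$.

*Step 1: parameters.* Put $t=\sqrt L\log L$, and choose $\tau$ so that $J=L+t$. Set $K=1$ if $d<L/\log^2L$. Otherwise set
$$K=\min\big\{(1+\delta/\sqrt d)\,\sigma^{-2},\ \sqrt L/\log^4L\big\}.$$
Let $j\ge1$ be the largest index with $\kappa_j\le K$, and put
$$B=\sum_{i=1}^jb_i=J+\tfrac d2\log\kappa_j.$$

We claim that $b_i/t\to\infty$ uniformly for $i\le j$. This is clear for $b_1=J$. If $j\ge2$, then $d\ge L/\log^2L$, so
$$d\rho=d(1-e^{-2J/d})\ge\tfrac12\min\{d,2J\}\ge\frac{L}{2\log^2L}.$$
Hence $b_i=-\frac d2\log(1-\rho/\kappa_i)\ge d\rho/(2K)\ge\frac14t\log L$, as claimed.

Next we show that
$$B\ge\delta\Lambda/9,\qquad\text{and}\qquad B\ge(1-o(1))\Lambda\ \text{ under (5)}. \tag{8}$$
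If $d<L/\log^2L$, both follow from $\Lambda=(1+o(1))L$. Otherwise, whichever term defines $K$,
$$\tfrac d2\log K\ge(1-o(1))\big(\Delta+\delta\sqrt d/4\big).$$
Also $\kappa_{j+1}>K$ and $b_{j+1}\le d\rho/2\le\min\{J,d\}$, so
$$B\ge J+\tfrac d2\log K-\min\{J,d\}.$$
This gives the second part of (8). It also gives $B\ge\max\{L,\frac d2\log K\}$, which implies the first.

*Step 2: the population.* Let $n=\lfloor(1-\eta-2\delta)B/\varepsilon\rfloor$, and suppose that a matcher $\varphi$ satisfies (3) for all populations. Define $a_i$ by
$$(1-a_i)^n=e^{-(b_i-4t)}.$$
Since $b_i/n=O(\varepsilon)$ and $t=o(b_i)$, we have $a_i=(1+o(1))b_i/n$ uniformly. Therefore
$$\sum_{i=1}^ja_i=\frac{(1+o(1))\,\varepsilon}{1-\eta-2\delta}. \tag{9}$$
Let $N=\lceil e^{L-t}\rceil$. Draw atoms $z_{il}$ independently from $\nu$, for $i\le j$ and $l\le N$, and call $z_{i1},\dots,z_{iN}$ *pool $i$*. Define
$$\pi=(1-m)\,\nu+\sum_{i=1}^ja_i\sum_{l=1}^N\delta_{z_{il}},\qquad m=N\sum_ia_i=O(e^{-t}). \tag{10}$$

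An oracle can reject all claims to be an atom, and otherwise accept when $\mathrm{LR}(\theta,x)\ge1/\gamma$. For every $x$ we have $\int\mathrm{LR}(\theta,x)\,\nu(d\theta)=1$, so Markov's inequality gives $\mathrm{WAP}_0\le\gamma$. By Lemma 1 and Chebyshev's inequality, for every choice of the atoms,
$$\mathrm{FRR}^*_\pi(\gamma)\le m+\frac{2J}{(t-\log L)^2}=o(1).$$
Let $(\vartheta,X)$ be a genuine trial for $\nu$, independent of $(\pi,S)$. Since $m=o(1)$, condition (3) implies
$$\mathbb E\,\varphi(S,\vartheta,X)\ge1-\eta-o(1). \tag{11}$$

*Step 3: unseen atoms.* Generate $S$ by first choosing, for each background speaker, a component of the mixture (10). These choices are independent of the positions of the atoms. Call an atom *unseen* if its component is never chosen. Given the choices and $S$, the unseen atoms are independent with law $\nu$.

Put $C_i=e^{J-b_i+t}\ge1$. The number $N_i$ of unseen atoms in pool $i$ has mean $Ne^{-b_i+4t}\ge C_ie^t$. Its variance is at most its mean, because $(1-2a_i)^n\le(1-a_i)^{2n}$. Hence
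$$\Pr[N_i<C_ie^t/2]\le4e^{-t}. \tag{12}$$

*Step 4: choosing the victims.* The attacker generates $\vartheta_1,\dots,\vartheta_j$ in order, using only pool $i$ at stage $i$. Given the earlier outputs, let
$$h=\min\{dP_i/d\nu,\ C_i\},\qquad\alpha=\int h\,d\nu.$$
Mark each unseen atom $z$ of pool $i$ independently with probability $h(z)/C_i$. If some atom is marked, then with probability $\alpha$ declare *success* and let $\vartheta_i$ be the first marked atom.

Condition on $S$, the component choices and the earlier stages. On success, the output has sub-probability density
$$h\cdot\big(1-(1-\alpha/C_i)^{N_i}\big)\le dP_i/d\nu$$
with respect to $\nu$. On failure, draw $\vartheta_i$ from the normalized difference of these two densities. The conditional law of $\vartheta_i$ is then exactly $P_i$. Consequently $(\vartheta_1,\dots,\vartheta_j)$ has the law in Lemma 1 and is *independent of $S$*.

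We have $\alpha\ge P_i(dP_i/d\nu\le C_i)$, so Lemma 1(b) gives $\mathbb E\alpha\ge1-2J/t^2$. Using (12) and $\alpha e^{-\alpha y}\le1/y$, we obtain
$$\Pr[\text{success at stage }i]\ge\mathbb E\big[\alpha-\alpha e^{-\alpha N_i/C_i}\big]\ge1-\frac{2J}{t^2}-6e^{-t}=1-o(1). \tag{13}$$

*Step 5: the wolf.* With $v=\max\{\sigma^2,1/\kappa_j\}$, the attacker presents
$$x=(\vartheta_1+\dots+\vartheta_j)/\kappa_j+\sqrt v\,g.$$
The choice of $K$ ensures that $1\le v\kappa_j\le1+\delta/\sqrt d$. By Lemma 1(a) and (6), for each $i\le j$ the law of $(S,\vartheta_i,x)$ is within TV distance $\delta$ of the law of $(S,\vartheta,X)$ in (11).

On success, $\vartheta_i$ is an atom of pool $i$ and has weight $a_i$. Averaging over the random population and using (9), (11) and (13),
$$\begin{aligned}
\mathbb E\,\mathrm{WAP}_\sigma&\ge\sum_{i=1}^ja_i\,\mathbb E\big[\mathbf 1_{\{\text{success at }i\}}\,\varphi(S,\vartheta_i,x)\big]\\
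&\ge\frac{1-\eta-\delta-o(1)}{1-\eta-2\delta}\,\varepsilon>\varepsilon.
\end{aligned}$$
This contradicts (3). A matcher can ignore speakers, so no smaller $n$ works either. Thus $n^*\ge(1-\eta-2\delta)B/\varepsilon$. Both claims now follow from (8), the second on letting $\delta\to0$. □

The populations (10) are within TV distance $o(1)$ of a Gaussian that the designer may know exactly. The lower bound therefore persists even when the UBM is almost correct.

## 4. COUNTERMEASURE

### 4.1. Guarded Rank Matcher

In this subsection, speakers lie in any measurable space and inputs in any $\sigma$-finite measure space. Before drawing $S$, fix a score $s(x,\theta)$, a conditional density $f(x\,|\,\theta)$, a real number $H$ and an integer $1\le k\le n$. The density $f$ need not describe real speech correctly.

**Definition 3.** *The guarded rank matcher accepts when both of the following hold.*

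*(R) The claimed speaker $\theta$ is among the $k$ highest-scoring members of $\theta,\theta_1,\dots,\theta_n$, with ties broken at random.*

*(G) $f(x\,|\,\theta)\ge e^{-H}$.*

To break ties, give each speaker an independent uniform label $\ell\in[0,1]$, and order speakers by decreasing score and then increasing label. Define
$$U(x,\theta)=\pi\{s(x,\cdot)>s(x,\theta)\}+\ell\,\pi\{s(x,\cdot)=s(x,\theta)\}.$$
For fixed $x$, this quantity is nondecreasing along the order, and it is uniform on $[0,1]$ when $\theta\sim\pi$. Let $U_{(k)}(x)$ be the $k$-th smallest of $U(x,\theta_1),\dots,U(x,\theta_n)$. It has law $\mathrm{Beta}(k,n+1-k)$, and
$$U(x,\theta)<U_{(k)}(x)\ \Longrightarrow\ \text{(R)}\ \Longrightarrow\ U(x,\theta)\le U_{(k)}(x). \tag{14}$$

**Theorem 3.** *Let $\mathcal Q$ be a set of input densities $q$, each satisfying $\mathbb E_{x\sim q}(\log q(x)+H)_+\le\Gamma$. Put $\Lambda'=\Gamma+\log(1+\frac{n+1}k)$. For every population, the guarded rank matcher satisfies*
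$$\mathbb E_S\sup_{q\in\mathcal Q}\ \Pr_{x\sim q,\ \theta\sim\pi}[\text{accept}]\le\frac{k+\sqrt{2k\Lambda'}+\Lambda'}{n+1}. \tag{15}$$

*Proof.* Include the background labels in $S$; this can only increase the left side. Let $\mathrm{AR}(x)$ be the acceptance probability of $x$ given $S$. Put $u=k/(n+1)$ and $P(x)=\int f(x\,|\,\theta)\,\pi(d\theta)$. By (14), and by Markov's inequality applied to (G),
$$\mathrm{AR}(x)\le\min\{U_{(k)}(x),\ e^HP(x)\}.$$

Fix $\lambda\in(0,1)$. If $Y\sim\mathrm{Gamma}(n+1)$ is independent of $S$, then $YU_{(k)}(x)\sim\mathrm{Gamma}(k)$. Jensen's inequality in $Y$ gives $\mathbb E\,e^{\lambda(n+1)U_{(k)}(x)}\le(1-\lambda)^{-k}$. Define
$$W(x)=\lambda(n+1)\mathrm{AR}(x)+k\log(1-\lambda),\qquad Z=\int P(x)e^{W(x)}dx.$$
Then $\mathbb E_SZ\le1$.

Take $q\in\mathcal Q$ and put $c(x)=(\log q(x)+H)_+$. Where $e^HP\le u$, we have $W\le0$, so $qe^{W-c}\le q$. Elsewhere $qe^{-c}\le e^{-H}<P/u$. It follows that $\mathbb E_q\,e^{W-c}\le1+Z/u$, and Jensen's inequality gives
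$$\mathbb E_qW\le\Gamma+\log(1+Z/u).$$
The right side does not depend on $q$, and its mean over $S$ is at most $\Lambda'$.

Now use $-\log(1-\lambda)\le\lambda+\lambda^2/(2(1-\lambda))$, and write $y=\lambda/(1-\lambda)$. The left side of (15) is at most
$$\frac{k+ky/2+\Lambda'(1+1/y)}{n+1}.$$
Choosing $y=\sqrt{2\Lambda'/k}$ completes the proof. □

### 4.2. Accuracy

We return to model (1) and take $s(x,\theta)=-\|x-\theta\|^2$. An injected input need not contain any randomness, so the matcher will add some of its own. We must bound the accuracy lost in doing so.

Suppose genuine inputs are $\theta+\sqrt v\,g$. Let $V_v(u)$ be the largest genuine acceptance probability of a matcher that knows $\pi$ and has $\mathrm{WAP}_0\le u$. In particular, $V_1(\gamma)=1-\mathrm{FRR}^*_\pi(\gamma)$. Let $A_v(n,k)$ be the probability that a genuine trial passes (R).

**Lemma 2.** *For $u,u'\in(0,1]$, we have $V_v(u')\ge V_v(u)-(1-u'/u)_+$. For $u=k/(n+1)$,*
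$$V_v(u)-k^{-1/2}\le A_v(n,k)\le V_v(u).$$

*Proof.* Matchers can be mixed, so $V_v$ is concave. It is also nondecreasing with values in $[0,1]$. This gives the first claim.

For each $x$, the Neyman–Pearson lemma shows that accepting when $U(x,\theta)\le u$ is optimal among rules that accept at most a fraction $u$ of the population. This is the ideal rule of [6], with randomized ties. Thus $V_v$ is the distribution function of $U(x,\theta)$ in a genuine trial.

Given the trial, $U_{(k)}(x)$ has the same continuous beta law whatever $x$ is. By (14), $A_v(n,k)=\mathbb E\,V_v(U_{(k)})$. That beta law has mean $u$ and variance at most $u^2/k$. Jensen's inequality gives the upper bound, and the first claim gives the lower bound. □

An input independent of $(S,\theta)$ passes (R) with probability $k/(n+1)$. Taking $k=\lceil4/\eta^2\rceil$ and $n+1=\lceil k/\varepsilon\rceil$ in Lemma 2 therefore gives the first row of Table 1.

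**Lemma 3.** *For every population, every dimension and $0\le\zeta<1$,*
$$A_{1+\zeta}(n,k)\ge A_1(n,k)-3\zeta\sqrt{\log(n+1)}.$$

*Proof.* Put the true speaker at a uniformly random position among the $n+1$ candidates. Listing the $k$ candidates nearest to the observation maximizes the probability of listing that position. It therefore suffices to turn an observation with noise variance $1+\zeta$ into one with variance $1$, up to the stated TV error. We may use the candidates but not the true position.

Put $p=1/(1+\zeta)-1/2$. Split the observation into $y_1\sim\mathcal N(\theta,2I)$ and $y_2\sim\mathcal N(\theta,I/p)$, independent given $\theta$. This can be done without knowing $\theta$, because the precision-weighted mean of such a pair is sufficient and has law $\mathcal N(\theta,(1+\zeta)I)$.

Let $c$ be a candidate nearest to $y_1$. Then $\|c-\theta\|^2\le2\langle y_1-\theta,c-\theta\rangle$. So, given the candidates and $\theta$, the distance $\|c-\theta\|$ is at most $2\sqrt2$ times the maximum of $0$ and at most $n$ standard normal variables. Hence $\mathbb E\|c-\theta\|\le4\sqrt{\log(n+1)}$.

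Define $y_2'=c+\sqrt{2p}\,(y_2-c)$. Given the candidates, the true position and $y_1$, its law is
$$\mathcal N\big(\theta+(1-\sqrt{2p})(c-\theta),\ 2I\big).$$
Since $0\le1-\sqrt{2p}\le2\zeta$, this law is within TV distance $\zeta\|c-\theta\|/\sqrt\pi$ of $\mathcal N(\theta,2I)$, where $\pi$ here is the numerical constant. The expected distance is at most $3\zeta\sqrt{\log(n+1)}$. Thus $(y_1+y_2')/2$ is the required observation. □

### 4.3. Optimal Number of Speakers

**Theorem 4.** *There is $C=C(\eta)$ such that $n^*\le\lceil C\Lambda/\varepsilon\rceil$ for all sufficiently small $\varepsilon$. If (5) holds and $\gamma=o(\varepsilon)$, then $n^*\le(1-\eta+o(1))\Lambda/\varepsilon$.*

*Proof.* Put $\zeta=1/(\sqrt L\log L)$ if $\sigma^{-2}>\sqrt L$, and $\zeta=0$ otherwise. Let $v=1+\zeta$. The matcher adds fresh $\mathcal N(0,\zeta I)$ noise to its input. It then applies Definition 3 with
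$$f(\cdot\,|\,\theta)=\mathcal N(\theta,vI),\qquad H=-\log f(\theta\,|\,\theta)+\tfrac12(d+r\sqrt d),$$
where $r\ge2$ is a constant. Test (G) becomes $\|x-\theta\|^2\le v(d+r\sqrt d)$. By Chebyshev's inequality, a genuine trial fails it with probability at most $2/r^2$.

*Security.* After the added noise, an attack has law $q=\mathcal N(w,(\sigma^2+\zeta)I)$. For $x\sim q$,
$$\log q(x)+H=\frac d2\log\frac{1+\zeta}{\sigma^2+\zeta}+\frac{r\sqrt d+d-\chi_d^2}{2},$$
where $\chi^2_d$ is chi-square with $d$ degrees of freedom. Since $\mathbb E|\chi_d^2-d|\le\sqrt{2d}$, Theorem 3 applies with $\Gamma=(1+o(1))\Delta+r\sqrt d$. In both choices below, $u=k/(n+1)=\Theta(\varepsilon)$, so
$$\Lambda'\le(1+o(1))(L+\Delta)+r\sqrt d. \tag{16}$$

*Accuracy.* Introduce the auxiliary sizes $k_0=\lceil L\rceil$ and $n_0+1=\lceil k_0/\gamma\rceil$. Then $\log(n_0+1)=O(L)$ and $(1-o(1))\gamma\le k_0/(n_0+1)\le\gamma$. Lemmas 2 and 3 give, uniformly in the population and the dimension,
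$$V_v(\gamma)\ge A_v(n_0,k_0)\ge A_1(n_0,k_0)-o(1)\ge V_1(\gamma)-o(1).$$
Applying Lemma 2 to the actual $n$ and $k$ now yields
$$\mathrm{FRR}\le\mathrm{FRR}^*_\pi(\gamma)+(1-u/\gamma)_++k^{-1/2}+2/r^2+o(1). \tag{17}$$

*First claim.* Take $r=4/\sqrt\eta$, $n=\lceil C\Lambda/\varepsilon\rceil$ and $k=\lfloor(1-\eta/2)\varepsilon(n+1)\rfloor$. By (17), the excess FRR is at most $5\eta/8+o(1)$. By (16), eventually $\Lambda'\le r\Lambda$. Hence (15) gives
$$\mathrm{WAP}_\sigma\le\varepsilon\big(1-\eta/2+\sqrt{2r/C}+r/C\big),$$
which is at most $\varepsilon$ for large enough $C$.

*Second claim.* Fix $0<\delta<\eta$, and take
$$r=2/\sqrt\delta,\qquad k=\lceil\delta\Lambda\rceil,\qquad n=\big\lceil(1-\eta+\delta)(1+3\sqrt\delta)\Lambda/\varepsilon\big\rceil.$$
Since $\gamma=o(\varepsilon)$, eventually $u\ge\gamma$, and the excess FRR is at most $\delta/2+o(1)$. By (5) and (16), $\Lambda'\le(1+o(1))\Lambda$. Therefore
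$$\mathrm{WAP}_\sigma\le\frac{(1+\delta+\sqrt{2\delta}+o(1))\Lambda}{n}\le\frac{\varepsilon}{1-\eta+\delta}.$$
Finally, reject each trial independently with probability $\eta-\delta$. The resulting matcher satisfies (3). Letting $\delta\to0$ proves the claim. □

Theorems 2 and 4 together give the main result.

**Corollary 1.** *In model (1), with the conventions of Section 3.2,*
$$n^*=\Theta\!\left(\frac1\varepsilon\Big[\log\frac1\varepsilon+\sqrt d+\frac d2\log\min\Big\{\frac1{\sigma^2},\sqrt{\log\frac1\varepsilon}\Big\}\Big]\right),$$
*with constants depending only on $\eta$. If (5) holds and $\gamma=o(\varepsilon)$, then $n^*=(1-\eta+o(1))\Lambda/\varepsilon$. In particular, for $\sigma=0$ and $\gamma=o(\varepsilon)$, uniformly in $d$,*
$$n^*=\frac{1-\eta+o(1)}{\varepsilon}\left(\frac d4\log\log\frac1\varepsilon+\log\frac1\varepsilon\right).$$

## 5. CONCLUSION

In the Gaussian supervector model, too small a background set leaves every accurate matcher with a wolf on some population. No change of scoring rule or UBM variance prevents this. With enough speakers, the guarded rank matcher removes the vulnerability, and the number it needs is of optimal order. That number grows linearly in $d$ if the attacker controls any fixed share of the within-speaker noise, but only as $\sqrt d$ if the attacker controls none of it.

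These conclusions have limits. The law is asymptotic, and the error terms in our proof of its leading constant vanish slowly. The populations in Theorem 2 are worst-case constructions, and the attacker is assumed to know the background set. We have not determined the leading constant when $\sqrt d$ dominates, or the corresponding law for noisy enrollment and unknown frame alignments.
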